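# Reverse Entropic Projection: The Smoothed Complexity of Sparse Joint Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a sparse joint shift, the label and $s$ unknown features out of $d$ change their joint law, and the target sample is unlabeled. Known methods that allow arbitrary interactions search through all feature subsets of size $s$. We show that this search is unnecessary once the main effects of the shifted features are randomly perturbed by at most $\sigma$. The interactions remain adversarial, and the source is not perturbed.

We assume that features are binned, that each bin keeps constant probability given the label and all other features, and that a given statistic has well-conditioned conditional confusion matrices. For fixed accuracy, confidence, class frequencies and conditioning, time $\mathrm{poly}(d)\,(2/\sigma)^{O(s)}$ then suffices to ① estimate the target risk of any model, ② recover the shifted features exactly, and ③ compute weights that correct the model. This is polynomial for $s=O(\log d)$ and constant $\sigma$.

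The method projects the *target* onto marginal histograms of the *source* and reads the shifted features from the dual solution. We also prove that, for small $\sigma\ge s/d$, every statistical query algorithm that recovers these features has complexity $\sigma^{-\Omega(s)}$.

## 1 Introduction

A deployed model often meets a population that differs from its training data, long before new labels arrive. Its owner wants to know how well it now performs, which features caused the change, and how to repair it. Some part of the distribution must be invariant for these questions to have answers. *Sparse joint shift* (Chen et al., 2022) assumes that the density ratio depends only on the label and on a small unknown set $S$ of features. It contains both label shift and sparse covariate shift.

Amoukou et al. (2026) treat all three questions with Entropic Projection Alignment (EPA), which reweights the source to match the marginal histograms of the target. They leave two difficulties open. Marginal histograms do not control interactions between features. Also, their explanation step tests candidate subsets one by one, and there are about $\binom ds$ of them.

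In the worst case these difficulties are real: a shift by a parity of $S$ can leave every marginal of order below $s$ unchanged. The opposite problem also occurs. When features depend on each other or on the label, a shift in one feature can move all $d$ histograms.

We show that the hard instances are fragile, and we measure how fragile. Take any sparse joint shift and change the log-weight of one bin of each shifted feature by a random amount in $[-\sigma,\sigma]$. Suppose that no feature of the source is nearly determined by the label and the other features (Assumption 2.2). We prove the following, for fixed confidence and fixed constants in that assumption.

- One can compute a list of $(2/\sigma)^{O(s)}$ sets that contains $S$. Its length does not depend on $d$ (Theorem 4.5).
- Under an identifiability condition (Assumption 2.3), one can then recover $S$ and the joint density ratio, in time $\mathrm{poly}(d)\,(2/\sigma)^{O(s)}$ for fixed accuracy and conditioning (Theorem 2.4).
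- For small $\sigma\ge s/d$, the factor $\sigma^{-\Theta(s)}$ is necessary for algorithms that use the data only through approximate moments, however adaptively chosen (Theorem 6.1).

We need no graphical model, decay of correlations or eigenvalue condition on the features. The density ratio may vanish on most of the space.

**Related Works.** The closest works are SEES (Chen et al., 2022) and EPA. Chen et al. prove identifiability under a linear independence condition, which Tasche (2023) studies further. Their discrete estimator searches over subsets, and their continuous estimator fits a sparse expansion in a chosen basis. Our last step, which tests candidates against conditional confusion matrices, follows their approach and that of Lipton et al. (2018). The new part is the short candidate list. To our knowledge, no earlier algorithm recovers sparse joint shifts with arbitrary interactions of growing order in polynomial time. Liu et al. (2017) recover sparse changes between Markov networks, but within a specified log-linear model and with all variables observed.

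The worst-case problem is related to learning sparse parities with noise, where fast matrix multiplication improves only the constant in the exponent of $d^{\Theta(s)}$ (Valiant, 2015). Smoothed analysis (Spielman and Teng, 2004) avoids this barrier for labeled data from perturbed product distributions (Kalai and Teng, 2008; Kalai et al., 2009) and from Markov random fields with a perturbed external field (Chandrasekaran and Klivans, 2025). Those works perturb the input law, and their results are incomparable with ours. We perturb the unknown object while keeping its support, as Kocaoglu et al. (2014) do for sparse polynomials.

Entropic projection is classical (Csiszár, 1975), as are its regularised form (Dudík et al., 2007) and the limiting of large weights (Deville and Särndal, 1992). Our contribution is a way to identify features from its dual solution when the log-linear model is wrong.

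## 2 Reverse Entropic Projection

**Notations.** Features take values in $\mathcal X=\{0,\dots,B-1\}^d$ with $B\ge2$, and labels in a finite set $\mathcal Y$. We observe i.i.d. labeled samples from a source $P$, and i.i.d. unlabeled samples from the feature marginal $Q_X$ of a target $Q$. Hats denote empirical versions. Put
$$b_j(x)=\mathbf 1\{x_j=1\},\qquad \Phi(x)=(1,b_1(x),\dots,b_d(x)).$$
For a loss $\mathcal L\in[0,1]$, the target risk is $\epsilon_Q(g)=\mathbb E_Q\mathcal L(g(X),Y)$. The letter $C$ denotes absolute constants, and $C_\alpha$ constants that depend only on $\alpha$. Algorithms know the numerical parameters below, including an upper bound $s\ge1$ on $|S|$.

**Definition 2.1 (Smoothed sparse joint shift).** An adversary chooses $P$, a set $S$ with $|S|\le s$, and any $w_0(x_S,y)\ge0$ with $\mathbb E_Pw_0=1$. Then independent $\theta_j\sim\mathrm{Unif}[-\sigma,\sigma]$, $j\in S$, are drawn once and kept hidden. The target is given by
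$$\frac{dQ}{dP}=w(x_S,y)\ \propto\ w_0(x_S,y)\exp\Big(\sum_{j\in S}\theta_jb_j(x)\Big).$$

We take $0<\sigma\le1$, except in Theorem 6.1, which also allows $\sigma=0$. Any further independent perturbation of the table $w_0$ is covered by conditioning on it.

**Assumption 2.2 (No feature is determined).** For all $j$, $a$ and $y$,
$$P(X_j=a\mid X_{-j},Y)\ge\alpha>0,\qquad P(Y=y)\ge\pi>0.$$

The first inequality is a class-conditional form of the unbiasedness used by Klivans and Meka (2017). It holds for an *arbitrary* joint law of features and label once each feature is independently replaced by a uniform bin with probability $B\alpha$. The uniform distribution satisfies it, so it does not exclude parities. It does exclude duplicated features, and nonconstant labels that are deterministic functions of the features.

**Assumption 2.3 (Informative probe).** We are given a fixed map $f:\mathcal X\to\{1,\dots,K\}$ and $\gamma>0$ such that, for every $A\supseteq S$ with $|A|\le2s$, every value $u$ of $X_A$ and every $c\in\mathbb R^{\mathcal Y}$,
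$$\sum_{k=1}^K\Big|\sum_yc_y\,P\big(f(X)=k\mid X_A=u,Y=y\big)\Big|\ \ge\ \gamma\sum_y|c_y|.$$

The probe may be the binned score of the deployed model, or a tuple of informative features. With $A=\emptyset$, the inequality is the usual confusion matrix condition for label shift.

**Theorem 2.4 (Main theorem).** *Let Assumptions 2.2 and 2.3 hold, and let $\varepsilon,\delta\in(0,1)$. There is an algorithm that uses time and samples at most*
$$\Big(\frac{dK}{\gamma\varepsilon}\Big)^{C}\Big(\frac{2^s}{\pi}\Big)^{C_\alpha}\Big(\frac1{\sigma\delta}\Big)^{Cs}$$
*and has the following guarantee for every smoothed sparse joint shift. With probability at least $1-\delta$ over $\theta$ and the samples, it returns the set $S$ and a table $\hat w(x_S,y)$ with*
$$\mathbb E_P|\hat w-w|\le\varepsilon,\qquad 0\le\hat w\le W:=\frac1{\pi\alpha^s}.$$

The proof is in Appendix D. The algorithm is built on the following convex program. Let
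$$\varphi_\ell(u)=\begin{cases}e^u,&u\le\ell,\\ e^\ell\big(1+(u-\ell)+\tfrac12(u-\ell)^2\big),&u>\ell.\end{cases}$$
We call $\ell$ the *cap*.

**Definition 2.5 (Reverse entropic projection).** Fix reference moments $\mu=(1,\mu_1,\dots,\mu_d)\in[0,1]^{d+1}$, a cap $\ell\ge0$ and penalties $\rho\ge\rho_0>0$. For a law $Q$, let $v(Q)\in\mathbb R^{d+1}$ be the unique minimiser of
$$J_{Q,\ell}(v)=\mathbb E_Q\,\varphi_\ell(\langle v,\Phi(X)\rangle)-\langle v,\mu\rangle+\Omega(v),\qquad \Omega(v)=\frac{\rho_0}2v_0^2+\frac\rho2\sum_{j=1}^dv_j^2 .$$

Without the cap and the penalty, this is the dual of EPA with source and target exchanged. Each of the three changes has a purpose.

1. *Reversal.* In the uncapped, unpenalised program, multiplying $Q$ by $e^{zb_j}$ lowers $v_j$ by exactly $z$, whatever the interactions in $Q$. A randomly perturbed feature therefore has a random dual coordinate.
2. *Penalty.* It bounds $\sum_{j\ge1}v_j^2$ by a quantity of order $s$, even though density ratios may be exponential in $s$.
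3. *Cap.* Exponential moments can be dominated by events too rare to sample. The cap makes the program estimable.

The cap and the penalty destroy the exact identity in item 1. Section 4 shows how to recover enough of it.

## 3 Estimating Model Performance

The estimation bound of Amoukou et al. contains a discrepancy term and the error of the best joint hypothesis. In the setting of Theorem 2.4, neither is needed.

**Corollary 3.1.** *Suppose that the algorithm of Theorem 2.4 succeeds. Let $\mathcal H$ be a finite set of arbitrary models, and draw $n\ge W^2\log(2|\mathcal H|/\delta)/\varepsilon^2$ fresh source samples. With probability at least $1-\delta$,*
$$\hat\epsilon(g)=\frac1n\sum_{i=1}^n\hat w(X_{i,S},Y_i)\,\mathcal L(g(X_i),Y_i)$$
*satisfies $|\hat\epsilon(g)-\epsilon_Q(g)|\le2\varepsilon$ for all $g\in\mathcal H$.*

See the proof in Appendix E.

## 4 Explaining Model Performance

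We now construct the candidate list. Nothing in this section uses Assumption 2.3. We need only two properties of the target, stated with parameters $\Lambda\ge1$ and $k\ge0$.

- **(U)** For every $j\notin S$ and every $a$, we have $Q(X_j=a\mid X_{-j})\ge\alpha$.
- **(M)** Some $r:\mathcal X\to[0,e^\Lambda]$ has $\mathbb E_Qr=1$, and $\mathbb E_Q[r\,b_j]=\mu_j$ for all but at most $k$ features $j$.

The algorithm never computes $r$. Set
$$\rho=\frac{\alpha}{2200},\qquad D=\Lambda+\frac k\rho,\qquad\rho_0=\frac\rho D,\qquad N=\Big\lceil\frac{5000D}\rho\Big\rceil,$$
and use the caps $\ell_i=\Lambda+3i$ for $1\le i\le N$.

The shift may make the target degenerate on $S$, so we cannot predict how $v_j$ responds to $\theta_j$. We can, however, *simulate* a change in $\theta_j$. Let $Q^{j,z}$ be the probability law proportional to $e^{zb_j}Q$. Its empirical version is a reweighting of the target sample.

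**Definition 4.1 (Response score).** Let $\mathcal Z=\frac1d\mathbb Z\cap[-0.01,0.01]$. For a given cap, the score $\tau_j$ of feature $j$ is the number
$$\max_{z\in\mathcal Z}\Big(\big|v_j(Q^{j,z})+z\big|-\frac{|z|}2\Big),$$
clipped to the interval $[1/d,1]$.

A score is small only if the dual coordinate is near zero *and* it responds to simulated tilts at roughly the ideal rate.

**Proposition 4.2 (Few scores are large).** *Under (U) and (M), more than half of the caps $\ell_1,\dots,\ell_N$ satisfy*
$$\sum_{j=1}^d\tau_j^2\le s+1+4D/\rho .$$

**Proposition 4.3 (Shifted features rarely have small scores).** *In the model of Definition 2.1, fix $\mu$, the penalties and the cap independently of $\theta$. Then for every $j\in S$ and $t>0$,*
$$\Pr_\theta(\tau_j\le t)\le500\,t/\sigma .$$

The proofs are in Appendices A and B. Proposition 4.3 needs no regularity of the target on $S$, and Proposition 4.2 analyses only the features outside $S$. This division is what allows arbitrary $w_0$.

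**Remark 4.4.** The smallest score on $S$ can be of order $\sigma/s$. Thresholding the scores and trying all subsets of the survivors would give a bound of $(s/\sigma)^{O(s)}$. We instead threshold the *product* of the scores in a set, which removes the factor $s^{O(s)}$.

**Theorem 4.5 (Localising the shift).** *Let Assumption 2.2 hold, and let $Q$ be any smoothed sparse joint shift. Each of the following can be done with probability at least $1-\delta/2$.*

*(a) Compute a list of at most $(2^s/\pi)^{C_\alpha}(\sigma\delta^2)^{-2s}$ sets of size at most $s$, one of which is $S$. The time and sample size are at most $d^C(2^s/\pi)^{C_\alpha}(\sigma\delta)^{-Cs}$.*

*(b) If also $w_0\ge1/\Gamma$ for a known $\Gamma$, compute a superset of $S$ of size at most $C_\alpha\big(s\log(e\Gamma)/(\sigma\delta)\big)^C$. The time and sample size are at most $d^C(2\Gamma e^{\sigma s})^{C_\alpha}\log(2/\delta)$.*

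See the proof in Appendix C. For $\sigma\le1/s$ and fixed $\alpha,\Gamma$, part (b) runs in polynomial time for *every* $s$. The shift can therefore be localised even when the table of its density ratio has far more entries than there are samples.

## 5 Improving Model Performance

The recovered weights can validate an update, such as the boosting correction of Amoukou et al. They can also correct a probabilistic classifier directly.

**Corollary 5.1.** *Suppose that the algorithm of Theorem 2.4 succeeds.*

*(a) On the event of Corollary 3.1, if $g,\tilde g\in\mathcal H$ and $\hat\epsilon(g)-\hat\epsilon(\tilde g)>4\varepsilon$, then $\epsilon_Q(\tilde g)<\epsilon_Q(g)$.*

*(b) Suppose that $\hat\eta$ satisfies $\mathbb E_P\sum_y|\hat\eta(y\mid X)-P(y\mid X)|\le\xi$. Then the classifier $x\mapsto\arg\max_y\hat w(x_S,y)\hat\eta(y\mid x)$ has target error at most the target Bayes error plus $\varepsilon+W\xi$.*

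See the proof in Appendix E.

## 6 Complexity Analysis and Running Time

A *statistical query* of tolerance $\tau$ (Kearns, 1998) specifies a function with values in $[-1,1]$. It receives the mean of that function under $P$ or under $Q_X$, up to an adversarial error $\tau$. This models methods that match estimated moments, including moments of adaptively learned features.

**Theorem 6.1 (Lower bound).** *For every $\alpha\in(0,1/2)$ there are $c,\sigma_0,s_0>0$ with the following property. Let $s\ge s_0$ and $\sigma\ge0$, and suppose that*
$$\bar\sigma:=\max\{\sigma,s/d\}\le\sigma_0 .$$
*Consider any randomised algorithm that makes at most $\bar\sigma^{-cs}$ statistical queries of tolerance $\bar\sigma^{cs}$. There is an instance of Definition 2.1, and a valid oracle, on which it returns $S$ with probability less than $1/2$. The instance has binary features and labels, and satisfies Assumptions 2.2 and 2.3 with $\pi=1/2$, $K=2^{s+1}$ and $\gamma=1-2\alpha$.*

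See the proof in Appendix F. At $\sigma=0$, the theorem shows that our assumptions alone leave a complexity of $(d/s)^{\Omega(s)}$.

Our algorithm can itself be run with statistical queries, since it needs only approximate class means, gradients and cell probabilities. Thus, for $s/d\le\sigma\le\sigma_0$ and fixed $\alpha,\delta$, the two theorems agree on this class of instances up to a polynomial in $d$ and the constant in the exponent.

## 7 Conclusion

Under Assumptions 2.2 and 2.3, a sparse joint shift with slightly perturbed main effects can be estimated, explained and corrected without a search over all feature subsets. In the exponential part of the cost, the inverse perturbation size replaces $d/s$, and statistical query algorithms cannot avoid this dependence.

These are complexity results. The constants $C_\alpha$ are large, and we report no experiments. For $s$ of order $\log d$, the running time is polynomial for each fixed $\delta$, but its degree grows with $\log(1/\delta)$. We do not know whether the dependence on $1/\delta$ can be made polynomial.

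# Supplementary Materials

## A Proof of Proposition 4.2

The function $\varphi_\ell$ is positive and convex, with $\varphi_\ell''(u)=e^{\min(u,\ell)}$. From $\varphi_\ell(u)=e^\ell\varphi_0(u-\ell)$ we obtain
$$e^t\varphi_\ell(u-t)=\varphi_{\ell+t}(u),\qquad\partial_\ell\varphi_\ell(u)=\tfrac12e^\ell(u-\ell)_+^2,\tag{1}$$
$$\partial_\ell\varphi'_\ell(u)=\varphi'_\ell(u)-\varphi''_\ell(u)=e^\ell(u-\ell)_+.\tag{2}$$
For a given cap, write $v=v(Q)$ and $u=\langle v,\Phi(X)\rangle$. Define the tail
$$T_\ell=\mathbb E_Q\big[e^\ell(u-\ell+2)_+^2\big].$$
Call the cap *good* if $T_\ell\le\rho/55$.

### A.1 The dual solution is short

**Lemma A.1.** *Under (M), every $\ell\ge\Lambda$ satisfies*
$$1-D\le\min J_{Q,\ell}\le1,\qquad\sum_{j\ge1}v_j^2\le4D/\rho,\qquad\mathbb E_Q\varphi'_\ell(u)\ge3/4 .$$

*Proof.* For $0<r\le e^\Lambda$, the tangent to $\varphi_\ell$ at $\log r$ gives, for every real $x$,
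$$\varphi_\ell(x)\ge r(1+x-\log r)\ge r(1+x-\Lambda).$$
The outer inequality also holds for $r=0$. Apply it with the function $r$ from (M). The vector $\mathbb E_Q[r\Phi]-\mu$ has at most $k$ nonzero entries, all in $[-1,1]$ and none at index $0$. Hence, for any vector $h$, writing $H^2=\sum_{j\ge1}h_j^2$,
$$J_{Q,\ell}(h)\ge1-\Lambda-\sqrt k\,H+\Omega(h)\ge1-D+\frac\rho4H^2+\frac{\rho_0}2h_0^2 .$$
Since $J_{Q,\ell}(0)=1$, the first two claims follow. We also get $|\rho_0v_0|\le\sqrt{2D\rho_0}=\sqrt{2\rho}\le1/4$. Optimality in $v_0$ says that $\mathbb E_Q\varphi'_\ell(u)=1-\rho_0v_0$, which gives the third claim. ∎

### A.2 Most caps are good

**Lemma A.2.** *Under (M), more than half of $\ell_1,\dots,\ell_N$ are good.*

*Proof.* Let $V(\ell)=\min J_{Q,\ell}$. Evaluate the programs with caps $\ell$ and $\ell-3$ at the minimiser of the first. By (1),
$$V(\ell)-V(\ell-3)\ge\mathbb E_Q\int_{\ell-3}^{\ell}\tfrac12e^x(u-x)_+^2\,dx\ge\frac{T_\ell}{2e^3},$$
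where the last step keeps only $x\in[\ell-3,\ell-2]$. The sum over the caps telescopes, so Lemma A.1 gives $\sum_iT_{\ell_i}\le2e^3D\le41D$. At most $41\cdot55\,D/\rho<N/2$ caps fail to be good. ∎

### A.3 Unshifted features respond at nearly the ideal rate

**Lemma A.3.** *Assume (U) and (M), and let $\ell\ge\Lambda$ be a good cap. If $j\notin S$, $|v_j|\le1$ and $|z|\le0.01$, then*
$$\big|v_j(Q^{j,z})-v_j+z\big|\le|z|/2 .$$

*Proof.* **Step 1: a tilt acts as a change of cap.** Write $dQ^{j,z}=e^{t}dQ$, where $t=zb_j-c$ and $c=\log\mathbb E_Qe^{zb_j}$. The number $c$ lies between $0$ and $z$, so $|t|\le|z|$. We have $t=\langle g,\Phi\rangle$ for the vector $g$ with $g_0=-c$, $g_j=z$ and all other entries zero. Thus $\Omega(g)\le\rho z^2$.

Write $v(Q^{j,z})=v-g+h$. We must bound $|h_j|$. Put $a=\langle h,\Phi\rangle$ and
$$R=\varphi_{\ell+t}(u+a)-\varphi_{\ell+t}(u)-a\varphi'_{\ell+t}(u)\ge0,\qquad E=\varphi'_{\ell+t}(u)-\varphi'_\ell(u).$$
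Using (1), the identity $\nabla J_{Q,\ell}(v)=0$ and the fact that $\Omega$ is quadratic,
$$0\ge J_{Q^{j,z},\ell}(v-g+h)-J_{Q^{j,z},\ell}(v-g)=\mathbb E_Q[R+aE]+\Omega(h-g)-\Omega(g).$$
Therefore
$$\mathbb E_Q[R+aE]\le\rho z^2.\tag{3}$$

**Step 2: the error is controlled by the tail.** Let $\Delta=(u-\ell+2)_+$. We claim that, pointwise,
$$|aE|\le\tfrac12R+z^2e^{\ell+4}\Delta^2.\tag{4}$$
If $u\le\ell-1$, then $E=0$. Otherwise (2) gives $|E|\le|z|e^{\ell+1}\Delta$, and $\varphi''_{\ell+t}\ge e^{\ell-2}$ on $[u-\Delta,u+\Delta]$. There are two cases.

- If $|a|\le\Delta$, then $R\ge e^{\ell-2}a^2/2$. Also $|aE|\le e^{\ell-2}a^2/4+e^{2-\ell}E^2$, which gives (4).
- If $|a|>\Delta$, convexity of $R$ in $a$ gives $R\ge e^{\ell-2}\Delta|a|/2$. Since $|z|\le e^{-3}/4$, we get $|aE|\le R/2$.

Combining (3) and (4), and using $e^4<55$,
$$\mathbb E_QR\le2z^2(\rho+e^4T_\ell)\le4\rho z^2.\tag{5}$$

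**Step 3: curvature in coordinate $j$.** On $[u-1,u+1]$ we have $\varphi''_{\ell+t}\ge\varphi''_\ell(u)/e$. As $R$ grows when $a$ moves away from $0$,
$$R\ge\tfrac16\,\varphi''_\ell(u)\min(a^2,1).$$
Let $d\nu=\varphi''_\ell(u)\,dQ$. By (2) and Lemma A.1, the mass of $\nu$ is at least $3/4-T_\ell\ge1/2$.

Fix $X_{-j}$. Changing $b_j$ changes $u$ by $|v_j|\le1$, and so changes $\varphi''_\ell(u)$ by a factor of at most $e$. By (U), each value of $b_j$ therefore has conditional $\nu$-probability at least $\alpha/e$. The two corresponding values of $a$ differ by $h_j$, so one of them has $|a|\ge|h_j|/2$. Hence
$$\mathbb E_QR\ge\frac{\alpha}{12e}\min\Big(\frac{h_j^2}4,1\Big)\ge\frac\alpha{33}\min\Big(\frac{h_j^2}4,1\Big).$$
With (5), this gives $\min(h_j^2/4,1)\le132\rho z^2/\alpha\le z^2/16$. Thus $|h_j|\le|z|/2$. ∎

### A.4 Combining the bounds

Take a good cap and $j\notin S$. If $|v_j|\le1$, Lemma A.3 gives $\tau_j\le\max(|v_j|,1/d)$. If $|v_j|>1$, the same bound holds because $\tau_j\le1$. The features in $S$ contribute at most $s$ to $\sum_j\tau_j^2$. Proposition 4.2 now follows from Lemmas A.1 and A.2. ∎

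## B Proof of Proposition 4.3

The claim is trivial unless $1/d\le t<1$. Condition on all coordinates of $\theta$ except $\theta_j$. For real $x$, let $Q_x$ be the target obtained with $\theta_j=x$, and let $G(x)=v_j(Q_x)$. The function $G$ is continuous, and $(Q_x)^{j,z}=Q_{x+z}$.

Let $F$ be the set of $x$ at which $\tau_j\le t$. Suppose that $x$ and $x+z$ both lie in $F$, with $z\in\mathcal Z$. The score at $x$ gives
$$|G(x+z)+z|\le t+|z|/2 .$$
The score at $x+z$, with zero tilt, gives $|G(x+z)|\le t$. Together these imply $|z|\le4t$.

So, inside an interval of length at most $0.01$, each coset of $\frac1d\mathbb Z$ contains at most $4td+1$ points of $F$. Integrating over the cosets shows that $F$ has measure at most $4t+1/d\le5t$ in that interval. Two hundred such intervals cover $[-\sigma,\sigma]$. The probability is therefore at most $1000t/(2\sigma)$. ∎

## C Proof of Theorem 4.5

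### C.1 Computing the scores

**Lemma C.1.** *Suppose we can sample from $Q_X$ and from a law under which $\Phi$ has mean $\mu$. With time and samples $d^Ce^{C_\alpha D}\log(2/\delta)$, we can compute $\hat\tau_j\in[1/d,1]$ for all features and caps such that, with probability at least $1-\delta/4$, all of them satisfy $\tau_j/2\le\hat\tau_j\le2\tau_j$.*

*Proof.* Call a quantity *moderate* if it is at most $d^Ce^{C_\alpha D}$. The numbers $e^{\ell_N}$ and $1/\rho_0$ are moderate, and so is the number $Nd|\mathcal Z|$ of programs.

For any law and any $\mu\in[0,1]^{d+1}$, we have $J(0)=1$ and $J(h)\ge-\sqrt{d+1}\,\|h\|+\rho_0\|h\|^2/2$. The minimiser $v$ thus has moderate norm, and $\varphi'_\ell(\langle v,\Phi\rangle)$ is uniformly moderate. The Hessian of $J$ lies between $\rho_0I$ and $(e^\ell(d+1)+1)I$.

Form $\hat J$ from $\hat Q^{j,z}$ and $\hat\mu$, and let $\hat v$ be its minimiser. Strong convexity gives
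$$\|\hat v-v\|\le\|\nabla\hat J(v)-\nabla J(v)\|/\rho_0 .$$
Each coordinate of this difference consists of the error in an entry of $\hat\mu$ and the error in a ratio of two sample means. The numerator averages a moderately bounded function. The denominator averages $e^{zb_j}\in[1/2,2]$. By Hoeffding's inequality and a union bound, the stated sample size gives $\|\hat v-v\|\le1/(2d)$ for all programs.

The condition number is moderate, so gradient descent finds each $\hat v$ to within $1/(2d)$ in a moderate number of steps. Gradient errors of norm $\eta$ add only $\eta/\rho_0$ to its error, so statistical queries can be used instead of samples.

The resulting scores satisfy $|\hat\tau_j-\tau_j|\le1/d$. Both numbers are at least $1/d$, which proves the claim. ∎

Put
$$M=4(s+1+4D/\rho),\qquad t_0=10^{-6}\sigma\delta^2 .$$

**Lemma C.2.** *Suppose that (U) and (M) hold for every $\theta$, with $\mu,\Lambda,k$ independent of $\theta$. With probability at least $1-\delta/2$, some cap satisfies*
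$$\sum_j\hat\tau_j^2\le M,\qquad\prod_{j\in S}\hat\tau_j\ge t_0^s,\qquad\hat\tau_j\ge t_0/s^2\quad\text{for all }j\in S.$$

*Proof.* If $S=\emptyset$, apply Proposition 4.2 and Lemma C.1. Otherwise, for each cap and each $j\in S$, Proposition 4.3 gives
$$\mathbb E\,\tau_j^{-1/2}\le\int_0^\infty\min\Big(1,\frac{500}{\sigma x^2}\Big)dx\le\frac{45}{\sqrt\sigma}.$$
Let $H_i$ be the average of $\tau_j^{-1/2}$ over $j\in S$ at cap $\ell_i$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\frac1N\sum_iH_i\le\frac{180}{\delta\sqrt\sigma}.$$
More than half of the caps satisfy the bound of Proposition 4.2, so one of those has $H_i\le360/(\delta\sqrt\sigma)$.

At this cap, the AM–GM inequality shows that the geometric mean of the scores on $S$ is at least $H_i^{-2}\ge2t_0$. Each of these scores is also at least $(sH_i)^{-2}\ge2t_0/s^2$. Lemma C.1 transfers all three bounds to $\hat\tau$. ∎

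### C.2 Proof of part (a)

**Checking (U).** For $j\notin S$, the ratio $w$ does not depend on $x_j$. Hence $Q(X_j\mid X_{-j},Y)=P(X_j\mid X_{-j},Y)$ wherever the left side is defined. Averaging over $Y$ gives (U).

**Checking (M).** Assumption 2.2 and the chain rule give
$$P(X_S=u\mid X_{S^c},Y)\ge\alpha^s\quad\text{for all }u.\tag{6}$$
Choose $(u_*,y_*)$ with $w_0(u_*,y_*)\ge1$. This choice does not depend on $\theta$. Since $w\ge e^{-2\sigma s}w_0$,
$$Q(x_{S^c})\ge w(u_*,y_*)\,P(u_*,x_{S^c},y_*)\ge e^{-2s}\pi\alpha^s\,P(x_{S^c}\mid y_*).$$
Take $r(x)=P(x_{S^c}\mid y_*)/Q(x_{S^c})$. Then (M) holds with
$$\mu=\mathbb E_P[\Phi\mid Y=y_*],\qquad k=s,\qquad\Lambda=2s+\log\frac1{\pi\alpha^s}.$$

**The algorithm.** For each label $y$ and each cap:

1. Compute the scores $\hat\tau_j$ with reference moments $\mathbb E_P[\Phi\mid Y=y]$.
2. If $\sum_j\hat\tau_j^2>M$, discard this label and cap.
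3. Otherwise, add to the list every $A$ with $|A|\le s$ and $\prod_{j\in A}\hat\tau_j\ge t_0^s$.

Lemma C.2, applied to $y_*$, shows that the list contains $S$ with probability at least $1-\delta/2$.

**Cost.** The number of sets added in one execution of step 3 is at most
$$t_0^{-2s}\sum_A\prod_{j\in A}\hat\tau_j^2\le t_0^{-2s}\prod_j(1+\hat\tau_j^2)\le t_0^{-2s}e^M .$$
These sets form a family closed under taking subsets, because $\hat\tau_j\le1$. They can therefore be listed by adding one feature at a time, with polynomial work per set.

Finally, $|\mathcal Y|\le1/\pi$, and $D,M,N\le C_\alpha(s+\log(1/\pi))$. Estimating class-conditional means from source samples costs a further factor polynomial in $1/\pi$. The stated bounds follow. ∎

### C.3 Proof of part (b)

Now $w\ge e^{-2\sigma s}/\Gamma$. So $r=dP_X/dQ_X$ verifies (M) with
$$\mu=\mathbb E_P\Phi,\qquad k=0,\qquad\Lambda=D=1+\log\Gamma+2\sigma s .$$
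For each cap with $\sum_j\hat\tau_j^2\le M$, output the features with $\hat\tau_j\ge t_0/s^2$. At most $NMs^4/t_0^2$ features are output. Lemma C.2 shows that they include $S$, and Lemma C.1 bounds the cost. ∎

## D Proof of Theorem 2.4

By (6), every cell $(u,y)$ of $(X_S,Y)$ has source probability at least $\pi\alpha^s$. Hence $w\le W$. Note also that $B\le1/\alpha$.

**Step 1: every shifted feature matters.** Fix $j\in S$. Let $m_a$ be the $P$-mean of $w$ after $x_j$ is overwritten by $a$. Since $\sum_am_a\ge\mathbb E_Pw=1$, we have $\max_am_a\ge1/B\ge\alpha$.

Let $m'=\max_{a\ne1}m_a$. Given the other coordinates of $\theta$, the quantity $\log(m_1/m')$ equals $\theta_j$ plus a constant, which may be infinite. Put $t=\sigma\delta/(4s)$. Except with probability $\delta/(4s)$, this quantity is at least $t$ in absolute value, and then $|m_1-m'|\ge\alpha(1-e^{-t})\ge\alpha t/2$.

If a function $g(x,y)$ does not depend on $x_j$, Assumption 2.2 gives
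$$\mathbb E_P|w-g|\ge\alpha\sum_a|m_a-\mathbb E_Pg|\ge\alpha|m_1-m'|.$$
So, with probability at least $1-\delta/4$,
$$\mathbb E_P|w-g|\ge\frac{\alpha^2\sigma\delta}{8s}\quad\text{whenever $g$ ignores some feature of $S$.}\tag{7}$$

**Step 2: testing the candidates.** Let $\mathcal A$ be the list from Theorem 4.5(a), and put
$$\varepsilon'=\min\{\varepsilon,\ \alpha^2\sigma\delta/(16s)\}.$$
For a feature set $I$ and a function $g$ of $(x_I,y)$, define
$$\mathrm{err}_I(g)=\sum_{u,k}\Big|\mathbb E_P\big[g\,\mathbf 1\{X_I=u,f(X)=k\}\big]-Q\big(X_I=u,f(X)=k\big)\Big|.$$
Draw fresh samples. For every $I=A\cup A'$ with $A,A'\in\mathcal A$, estimate the source law of $(X_I,f(X),Y)$ and the target law of $(X_I,f(X))$ to $\ell_1$-error $\gamma\varepsilon'/(4W)$. Each law has at most $B^{2s}K/\pi$ cells. By Hoeffding's inequality, a sample within the budget of the theorem achieves this with probability at least $1-\delta/4$. On that event,
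$$|\widehat{\mathrm{err}}_I(g)-\mathrm{err}_I(g)|\le\gamma\varepsilon'/2\quad\text{whenever }0\le g\le W.\tag{8}$$

For each $A\in\mathcal A$, use linear programming to look for a table $g(x_A,y)\in[0,W]$ with
$$\widehat{\mathrm{err}}_{A\cup A'}(g)\le\gamma\varepsilon'/2\quad\text{for all }A'\in\mathcal A.$$
Return a smallest feasible $A$ and its table $\hat w$.

**Step 3: correctness.** Suppose that $S\in\mathcal A$ and that (7) and (8) hold. This has probability at least $1-\delta$. The pair $(S,w)$ is feasible by (8), since its population errors are zero.

Let $(A,g)$ be any feasible pair, and put $I=A\cup S$. For each value $u$ of $X_I$, apply Assumption 2.3 with
$$c_y=(g-w)(u,y)\,P(X_I=u,Y=y).$$
Summing over $u$ and using (8),
$$\gamma\,\mathbb E_P|g-w|\le\mathrm{err}_I(g)\le\gamma\varepsilon' .$$
Thus $\mathbb E_P|g-w|\le\varepsilon'$, and (7) forces $A\supseteq S$. The smallest feasible set is therefore $S$.

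The number and size of the linear programs are polynomial in $|\mathcal A|$, $B^s$, $K$ and $1/\pi$. Together with Theorem 4.5(a), this gives the stated running time. ∎

## E Proofs of Corollaries 3.1 and 5.1

For every model $g$,
$$\big|\mathbb E_P[\hat w\,\mathcal L(g(X),Y)]-\epsilon_Q(g)\big|\le\mathbb E_P|\hat w-w|\le\varepsilon .$$
The summands of $\hat\epsilon(g)$ lie in $[0,W]$. Hoeffding's inequality and a union bound give Corollary 3.1. Applying it to $g$ and $\tilde g$ gives Corollary 5.1(a).

For part (b), put $a_y(x)=w(x_S,y)P(y\mid x)$ and $\hat a_y(x)=\hat w(x_S,y)\hat\eta(y\mid x)$. The target accuracy of a classifier $g$ is $\mathbb E_P\,a_{g(X)}(X)$. Maximising $\hat a_y$ instead of $a_y$ loses at most $\sum_y|\hat a_y-a_y|$ at each $x$. The $P$-mean of this sum is at most $\varepsilon+W\xi$. ∎

## F Proof of Theorem 6.1

We build a shift that selects a rare hidden subpopulation. In that subpopulation, many unshifted features have exactly the kind of small bias that the perturbation gives to shifted ones. The subpopulation is hidden by nested codes, as in coset coding (Ozarow and Wyner, 1984). The last step is the standard comparison with a reference distribution (Blum et al., 1994; Feldman et al., 2017).

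Encode bits as $\pm1$, with $b_j=1$ when $x_j=+1$. Write $x^I=\prod_{j\in I}x_j$, and let $\mathrm{wt}(x)$ count the entries equal to $-1$. In this appendix $C$ may depend on $\alpha$. We take $s_0$ large and $\sigma_0$ small in terms of $\alpha$.

### F.1 The codes

**Lemma F.1.** *There is $\beta=\beta(\alpha)\in(0,1)$ such that, for all large $s$, there are subgroups $\mathcal C\subset\mathcal C'\subset\{\pm1\}^s$ with the following properties:*

1. *every nontrivial character that is constant on $\mathcal C$ has degree at least $\beta s$;*
2. *$p:=|\mathcal C|/|\mathcal C'|\le e^{-\beta s}$;*
3. *$\sum_{x\in\mathcal C'\setminus\{\mathbf 1\}}\big(\alpha/(1-\alpha)\big)^{\mathrm{wt}(x)}\le e^{-\beta s}$.*

*Proof.* Choose $\beta'>0$ with $4^{\beta'}<2(1-\alpha)$, and let $q=\lfloor\beta's\rfloor$. Generate $\mathcal C'$ from $2q$ independent uniform vectors, and $\mathcal C$ from the first $q$ of them.

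Sum $(\alpha/(1-\alpha))^{\mathrm{wt}}$ over all nonempty products of generators. The expectation is at most $4^q(2(1-\alpha))^{-s}$, so the sum is exponentially small with probability tending to one. When the sum is below $1$, the generators are independent and $p=2^{-q}$. This gives properties 2 and 3 for small $\beta$.

A fixed nontrivial character is constant on $\mathcal C$ with probability $2^{-q}$. For small enough $\beta$, at most $2^{q/2}$ characters have degree below $\beta s$. A union bound gives property 1. ∎

Let $Z$ be uniform on $\mathcal C'$, and flip each bit independently with probability $\alpha$ to obtain $X$. For $x\in\mathcal C$, the posterior of $Z=z$ given $X=x$ is proportional to $(\alpha/(1-\alpha))^{\mathrm{wt}(zx)}$. Hence $\kappa=\Pr(Z\in\mathcal C\mid X=x)$ is the same for all $x\in\mathcal C$, and $1-\kappa\le e^{-\beta s}$. Define
$$\lambda(z)=\frac{\mathbf 1\{z\in\mathcal C\}-p}{\kappa-p}.$$
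Then
$$\mathbb E\lambda(Z)=0,\qquad\mathbb E[\lambda(Z)\mid X=x]=1\quad\text{for }x\in\mathcal C.\tag{9}$$
Also $\lambda\in[1,1+2e^{-\beta s}]$ on $\mathcal C$, and $\lambda\in[-2e^{-\beta s},0]$ off $\mathcal C$.

### F.2 The instance

Let $r=1-2\alpha$ and $n=\lfloor\beta rs/(4\bar\sigma)\rfloor$, and put $U=\{1,\dots,n\}$. Then $2s\le n\le d/4$ and $s/n\le C\bar\sigma$.

Draw a uniform $s$-subset $S\subset U$. Independently, draw i.i.d. $\theta_j\sim\mathrm{Unif}[-\sigma,\sigma]$ for *all* $j\in U$, and put $m_j=\tanh(\theta_j/2)$. Define
$$G(z)=\prod_{j\in U\setminus S}(1+m_jz_j/r),\qquad H(x)=\prod_{j\in U\setminus S}(1+m_jx_j).$$
Since $|m_j|\le\sigma/2$, we have $|\log G|\le n\sigma/r\le\beta s/4$ and $\sum_jm_j^2\le s\bar\sigma$.

**The source.** Draw $Z_S$ uniformly from $\mathcal C'$. Given $Z_S$, draw $Z_{U\setminus S}$ with density $1+\lambda(Z_S)(G-1)$ relative to the uniform law. This function has mean one. It is nonnegative because it is at least $e^{-\beta s/4}-2e^{-\beta s}$ when $Z_S\in\mathcal C$, and at least $1-2e^{-3\beta s/4}$ otherwise. Flip each bit of $Z_U$ independently with probability $\alpha$ to obtain $X_U$.

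Independently of $X_U$, let $Y$ be a uniform bit. Let $s+1$ further features be copies of $Y$, each flipped independently with probability $\alpha$, and let $f$ report these copies. All remaining features are independent and uniform.

The independent flips give Assumption 2.2. Any $A\supseteq S$ with $|A|\le2s$ misses one copy of $Y$. The inverse confusion matrix of that copy has $\ell_1$ operator norm $1/r$, so Assumption 2.3 holds with $\gamma=r$.

**The target.** Take $w_0\propto\mathbf 1\{x_S\in\mathcal C\}$. Neither $P$ nor $w_0$ depends on $\theta_S$, so we may use $\theta_S$ as the perturbation.

The flips turn the density $G$ into $H$. By (9), under $w_0P$ the vector $X_S$ is uniform on $\mathcal C$, and $X_{U\setminus S}$ is independent of it with density $H$. Since $e^{\theta_jb_j}\propto1+m_jx_j$, the perturbed target law of $X_U$ is
$$Q^\circ(\,\cdot\mid X_S\in\mathcal C),$$
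where $Q^\circ$ is the product law on $\{\pm1\}^U$ with means $m_j$.

Let $P^\circ$ be uniform on $\{\pm1\}^U$. Given $\theta_U$, neither $P^\circ$ nor $Q^\circ$ depends on $S$. The label and the features outside $U$ are independent of $X_U$ and have a fixed law, so we can average any query over them. Fix $\theta_U$ and a query $\psi:\{\pm1\}^U\to[-1,1]$.

### F.3 Source queries

The density of $X_U$ relative to $P^\circ$ has the form
$$F=F_0(x_S)+F_1(x_S)(H-1).$$
Here $F_0$ is the uniform density on $\mathcal C'$ after the flips, and $F_1$ is $\lambda$ times that density after the flips. By (9), both $F_0-1$ and $F_1$ are combinations of nontrivial characters that are constant on $\mathcal C$. Their Fourier coefficients are at most $2$ in absolute value.

For $I\ne\emptyset$, the coefficient $\hat F(I)$ therefore vanishes unless $|I\cap S|\ge\beta s$, and $|\hat F(I)|\le2\prod_{j\in I\setminus S}|m_j|$. It follows that
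$$\sum_I\hat F(I)^2\le C^s,\qquad\sum_{|I|>2s}\hat F(I)^2\le2^{s+2}\sum_{i>s}\frac{(s\bar\sigma)^i}{i!}\le C^s\bar\sigma^s .$$
For $|I|\le2s$, we have $\Pr_S(|I\cap S|\ge\beta s)\le4^s(s/n)^{\beta s}$. Split $\sum_{I\ne\emptyset}\hat F(I)\hat\psi(I)$ at $|I|=2s$, and apply Cauchy–Schwarz and Parseval to each part. This gives
$$\mathbb E_S\big(\mathbb E_P\psi-\mathbb E_{P^\circ}\psi\big)^2\le C^s\bar\sigma^{\beta s}.\tag{10}$$

### F.4 Target queries

Expand $\psi$ in the $Q^\circ$-orthonormal basis
$$\chi_I=\prod_{j\in I}\frac{x_j-m_j}{\sqrt{1-m_j^2}}.$$
The mean $\mathbb E_Q\chi_I$ vanishes unless $I\subseteq S$, and is then at most $2^s$ in absolute value.

For $0<|I|\le\beta s/2$ we have a better bound. Expanding the indicator of $\mathcal C$ gives
$$\mathbb E_Q\chi_I=\frac{\sum_V\mathbb E_{Q^\circ}[x^V\chi_I]}{\sum_V\mathbb E_{Q^\circ}[x^V]},$$
where $V$ ranges over the characters constant on $\mathcal C$. In the numerator, $V=\emptyset$ contributes zero. Every other term is at most $\bar\sigma^{|V\setminus I|}\le\bar\sigma^{\beta s/2}$ in absolute value. The denominator is the average of $\prod_{j\in S}(1+m_jx_j)$ over $\mathcal C$, so it is at least $2^{-s}$. Hence $|\mathbb E_Q\chi_I|\le4^s\bar\sigma^{\beta s/2}$.

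For $|I|>\beta s/2$, we have $\Pr_S(I\subseteq S)\le(s/n)^{\beta s/2}$. Cauchy–Schwarz over the $2^s$ subsets of $S$, followed by Parseval, now gives
$$\mathbb E_S\big(\mathbb E_Q\psi-\mathbb E_{Q^\circ}\psi\big)^2\le C^s\bar\sigma^{\beta s/2}.\tag{11}$$

### F.5 Combining the bounds

For small $\sigma_0$, both (10) and (11) are at most $\bar\sigma^{\beta s/4}$. Put $c=\beta/16$. The oracle answers with the mean under $P^\circ$ or $Q^\circ$ whenever that answer is within tolerance, and with the true mean otherwise.

Fix $\theta_U$ and the coins of the algorithm, and consider the run that receives only reference answers. Its queries and its output do not depend on $S$. By Markov's inequality and a union bound, the actual run differs from it with probability at most
$$\bar\sigma^{-cs}\,\bar\sigma^{-2cs}\,\bar\sigma^{\beta s/4}=\bar\sigma^{cs}.$$
The success probability is therefore at most $\bar\sigma^{cs}+\binom ns^{-1}<1/2$.

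By averaging, some fixed $S$ and $\theta_{U\setminus S}$ give success probability below $1/2$ over $\theta_S$ and the coins. They define the required $P$ and $w_0$. ∎
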